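\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\IMPC}{\textsc{InstructMPC}\xspace}
\newcommand{\LD}{\mathtt{LD}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\title{Regret of \IMPC: A Short, Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model Predictive Control~(MPC) can act on contextual information when a learned model converts it into disturbance predictions. For linear dynamics, Wu, Ai and Li bound the regret of one such scheme, \IMPC, whose predictor is fine-tuned with delayed gradients of a surrogate loss. Their proof imports two dynamic programming results and then estimates three separate sums. We give a shorter proof that imports nothing. A change of input variable makes the control cost a sum of decoupled squares, which replaces both imported results. One telescoping inequality, obtained at the midpoint of a gradient step, replaces the three sums. The hypotheses are unchanged, and the bound improves: its additive delay term $(k-1)GD$ disappears.
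\end{abstract}

\section{Introduction}

Model Predictive Control~(MPC) chooses each input by optimizing against a forecast, so its performance depends on how that forecast is made. In the \IMPC framework of Wu, Ai and Li~\cite{wu}, a language model reads human instructions, predicts the next $k$ disturbances, and is fine-tuned once those disturbances have been observed.

The main theorem of~\cite{wu} bounds the regret of this loop. There are two apparent obstacles. A prediction error affects every later state, and the gradient that corrects it is applied $k-1$ steps late. Existing analyses use separate machinery for each, which raises a question: ``\textit{How much of this machinery does the theorem need?}''

\paragraph{Linear quadratic control with predictions}
The proof in~\cite{wu} quotes an explicit MPC law~\cite[Thm.~3.2]{yu20} and a formula for the gap to the offline optimum~\cite[Lem.~13]{yu22}. Both come from backward recursions for cost-to-go functions. Related gap formulas appear in~\cite{foster,zhang}, and Foster and Simchowitz~\cite{foster} already reduce control to delayed online learning. More recently, Yi and Lestas~\cite{yi} treat predicted cost signals through a Bellman recursion. Their bound has the same form as that of~\cite{wu}, including the term $(k-1)GD$. We use two older devices instead: completing the square with the Riccati equation~\cite{astrom}, and the variable $v=u+Kx$ of prestabilized MPC~\cite{rossiter,kouvaritakis}, in which the disturbance-free cost is known to decouple.

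\paragraph{Online learning with delayed gradients}
Langford, Smola and Zinkevich~\cite{langford} extend online gradient descent~\cite{zinkevich} to a fixed delay. Later work allows arbitrary delays~\cite{quanrud}, or reduces delay to optimism~\cite{flaspohler}, immediate feedback~\cite{ryabchenko} or movement costs~\cite{qiu}. Our learning step is closest to~\cite[Lem.~1 and Thm.~2]{langford}. From there come the ideas of charging each gradient to the step that applies it and of summing until all gradients have been applied. That proof expands the delay into products of gradients and treats the start-up rounds separately. We replace both steps by one distance bound, and write the argument with a potential in the manner of~\cite{bansal}.

The framework and the original theorem are due to~\cite{wu}. This paper contributes the following.
\begin{enumerate}
\item \textbf{A Simpler Proof}: We derive the theorem from one identity, used twice, and one inequality, summed once. No value function, offline optimal policy or external regret bound is needed.
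\item \textbf{A Sharper Guarantee}: The same proof removes the term $(k-1)GD$ (Theorem~\ref{thm:main}). We also recover the $O(\sqrt{T\log T})$ rate, without requiring the closed-loop matrix to have norm below one (Corollary~\ref{cor}).
\end{enumerate}

\section{Preliminaries and Problem Formulation}

The setting is that of~\cite{wu}. Write $[T]\coloneqq\{0,\ldots,T-1\}$, let $\|\cdot\|$ be the Euclidean or induced norm, and put $\|z\|_M^2\coloneqq z^\top Mz$. From a given $x_0$, the state $x_t\in\mathbb{R}^n$ evolves under inputs $u_t\in\mathbb{R}^m$ as
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\quad t\in[T],
\end{equation}
with disturbances $w_t\in\mathcal{W}\coloneqq\{w:\|w\|\le W\}$.

\begin{assumption}\label{asp:stab}
The pair $(A,B)$ is stabilizable.
\end{assumption}

Given $Q,R\succ0$, let $P\succ0$ solve the discrete algebraic Riccati equation, which we write as
\begin{equation}\label{eq:dare}
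\begin{gathered}
Q+A^\top PA=P+K^\top SK,\\
S\coloneqq R+B^\top PB,\qquad K\coloneqq S^{-1}B^\top PA.
\end{gathered}
\end{equation}
Assumption~\ref{asp:stab} serves only to ensure that $P$ exists. Set $F\coloneqq A-BK$ and $H\coloneqq BS^{-1}B^\top\succeq0$.

For a time window $a\le\tau\le b$, an initial state $x_a$ and disturbances $d=(d_a,\ldots,d_b)$, the cost of an input sequence $u$ is
\begin{equation*}
J_{a:b}(u;x_a,d)\coloneqq\sum_{\tau=a}^{b}\big(\|x_\tau\|_Q^2+\|u_\tau\|_R^2\big)+\|x_{b+1}\|_P^2,
\end{equation*}
where $x_{\tau+1}=Ax_\tau+Bu_\tau+d_\tau$. The controller pays $J_{0:T-1}(u;x_0,w)$.

\subsection{Model Predictive Control}

Let $k\ge1$ be the prediction horizon and $\mathcal{T}\coloneqq\min\{t+k-1,T-1\}$. Given predictions $\hat w_{t:\mathcal{T}|t}=(\hat w_{t|t},\ldots,\hat w_{\mathcal{T}|t})$, MPC applies at time $t$ the first entry of
\begin{equation}\label{eq:mpc}
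\arg\min_u\ J_{t:\mathcal{T}}(u;x_t,\hat w_{t:\mathcal{T}|t}).
\end{equation}

\subsection{Contextual Predictions and Regret}

A model $g_\theta:\mathcal{C}\to\mathcal{W}^k$ maps the context $c_t$ to the predictions $\hat w_{\tau|t}=g_\theta^{(\tau-t+1)}(c_t)$. Its parameter ranges over a set $\Theta$ of Euclidean diameter at most $D>0$.

\begin{assumption}\label{asp:affine}
For each context $c$, the map $\theta\mapsto g_\theta(c)$ is affine, and its Jacobian has norm at most $L$.
\end{assumption}

Fix the realized disturbances and contexts. Let $J(\theta_{1:T})$ be the cost paid when MPC uses $\theta_t$ at each $t\in[T]$, in the notation of~\cite{wu}, and let $J(\theta)$ be the cost when it uses $\theta$ throughout. The \emph{regret} is $J(\theta_{1:T})-\min_{\theta\in\Theta}J(\theta)$.

\section{InstructMPC}

At each $t\in[T]$, \IMPC predicts with $g_{\theta_t}(c_t)$, acts by~\eqref{eq:mpc}, and takes the delayed gradient step
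\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta_t\,l_{t-k+1}.
\end{equation}
Here $\eta_t>0$, $l_t\coloneqq\nabla L_t(\theta_t)$ for a surrogate loss $L_t$ when $t\in[T]$, and $l_t\coloneqq0$ when $t<0$. The convention of~\cite{wu} also sets $L_0=0$, which is a special case.

As in~\cite{wu}, the parameters in use lie in the hypothesis set: $\theta_t\in\Theta$ for $t\in[T]$. That paper defines the losses only on $\Theta$ and uses $\|\theta_t-\theta^\star\|\le D$ in its proof. Appendix~B shows that the theorem fails without this condition, and that our proof also covers the projected update, which enforces it.

\section{Theoretical Guarantee}

The surrogate losses need not be convex. They enter the bound only through the following two quantities.

\begin{assumption}\label{asp:grad}
For some $G>0$, $\|\nabla L_t(\theta)\|\le G$ for all $t\in[T]$ and $\theta\in\Theta$.
\end{assumption}

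\begin{definition}[Loss discrepancy~\cite{wu}]
For differentiable losses $f$ and $f'$, let $\LD(f,f')\coloneqq\sup_{\theta\in\Theta}\|\nabla f(\theta)-\nabla f'(\theta)\|$.
\end{definition}

We compare $L_t$ with $f_t(\theta)\coloneqq\psi_t(\theta)^\top H\psi_t(\theta)$, where
\begin{align*}
\psi_t(\theta)&\coloneqq\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Pw_\tau-\hat p_t(\theta),\\
\hat p_t(\theta)&\coloneqq\sum_{\tau=t}^{\mathcal{T}}(F^\top)^{\tau-t}Pg_\theta^{(\tau-t+1)}(c_t).
\end{align*}
The main theorem of~\cite{wu} is the statement below with $(k-1)GD$ added to both right-hand sides.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:affine} and~\ref{asp:grad} hold, and let $\eta_t$ be non-increasing. For every $\theta^\star\in\Theta$,
\begin{align}
J(\theta_{1:T})-J(\theta^\star)\le{}&\frac{D^2}{2\eta_{T-1}}+\Big(k-\frac12\Big)G^2\sum_{t=0}^{T-1}\eta_t\notag\\
&+D\sum_{t=0}^{T-1}\LD(L_t,f_t).\label{eq:main}
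\end{align}
In particular, for $\eta_t=D/\big(G\sqrt{2(2k-1)(t+1)}\big)$,
\begin{align}
J(\theta_{1:T})-J(\theta^\star)\le{}&2GD\sqrt{\big(k-\tfrac12\big)T}\notag\\
&+D\sum_{t=0}^{T-1}\LD(L_t,f_t).\label{eq:tuned}
\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1: the cost is a sum of squares.}
Comparing coefficients with~\eqref{eq:dare} shows that, for all $x$ and $u$,
\begin{equation}\label{eq:riccati}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_S^2.
\end{equation}
On any window, put $v_\tau\coloneqq u_\tau+Kx_\tau$, and write $\const$ for terms that do not depend on the inputs. Sum~\eqref{eq:riccati} along the trajectory, using $Ax_\tau+Bu_\tau=x_{\tau+1}-d_\tau$. The terms $\|x_\tau\|_P^2$ telescope, leaving
\begin{equation*}
J_{a:b}=\const+\sum_{\tau=a}^{b}\big(\|v_\tau\|_S^2+2d_\tau^\top Px_{\tau+1}\big).
\end{equation*}
Since $x_{\tau+1}=Fx_\tau+Bv_\tau+d_\tau$, we have $x_{\tau+1}=\const+\sum_{t=a}^{\tau}F^{\tau-t}Bv_t$. Thus $v_t$ enters the cost only through $\|v_t\|_S^2+2p_t^\top Bv_t$, where $p_t\coloneqq\sum_{\tau=t}^{b}(F^\top)^{\tau-t}Pd_\tau$. Hence
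\begin{equation}\label{eq:squares}
J_{a:b}=\const+\sum_{t=a}^{b}\|v_t+S^{-1}B^\top p_t\|_S^2.
\end{equation}

Apply~\eqref{eq:squares} to the MPC problem~\eqref{eq:mpc}. The inputs can be chosen in turn to make every square vanish, so the minimizer does this, and the applied input has $v_t=-S^{-1}B^\top\hat p_t(\theta_t)$. Now apply~\eqref{eq:squares} to the true system~\eqref{eq:sys}. Its $t$-th square is $\|S^{-1}B^\top\psi_t(\theta_t)\|_S^2=f_t(\theta_t)$. This holds for any parameter sequence, with the same constant, so
\begin{equation}\label{eq:reduction}
J(\theta_{1:T})-J(\theta^\star)=\sum_{t=0}^{T-1}\big(f_t(\theta_t)-f_t(\theta^\star)\big).
\end{equation}

\textbf{Step 2: each round telescopes.}
For the analysis only, set $\eta_s\coloneqq\eta_{T-1}$ for $s\ge T$ and continue~\eqref{eq:update} up to $\theta_{T+k-1}$. This uses no gradient beyond $l_{T-1}$, and the added points need not lie in $\Theta$. Define
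\begin{equation*}
\Phi_s\coloneqq\frac{D^2-\|\theta_s-\theta^\star\|^2}{2\eta_s}.
\end{equation*}
Fix $t\in[T]$. The gradient $l_t$ is applied at step $s=t+k-1$. Let $m_t\coloneqq\theta_s-\frac12\eta_sl_t$ be the midpoint of that step. A difference of squares gives
\begin{align}
l_t^\top(m_t-\theta^\star)&=\frac{\|\theta_s-\theta^\star\|^2-\|\theta_{s+1}-\theta^\star\|^2}{2\eta_s}\notag\\
&\le\Phi_{s+1}-\Phi_s.\label{eq:midpoint}
\end{align}
The inequality only replaces $\eta_s$ by $\eta_{s+1}\le\eta_s$ under the numerator $D^2-\|\theta_{s+1}-\theta^\star\|^2$. That numerator is nonnegative if $s+1\in[T]$, and otherwise the two rates are equal.

The point $m_t$ is reached from $\theta_t$ in $k-\frac12$ steps, each full step of length at most $\eta_tG$. Therefore $l_t^\top(\theta_t-m_t)\le(k-\frac12)G^2\eta_t$. Also, $f_t$ is convex because $\psi_t$ is affine and $H\succeq0$. It follows that
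\begin{align*}
&f_t(\theta_t)-f_t(\theta^\star)\le\nabla f_t(\theta_t)^\top(\theta_t-\theta^\star)\\
&\quad\le l_t^\top(\theta_t-\theta^\star)+D\,\LD(L_t,f_t)\\
&\quad\le\Phi_{t+k}-\Phi_{t+k-1}+\big(k-\tfrac12\big)G^2\eta_t+D\,\LD(L_t,f_t).
\end{align*}
Sum over $t\in[T]$. We have $\Phi_{T+k-1}\le D^2/(2\eta_{T-1})$, and $\Phi_{k-1}\ge0$ because $\theta_{k-1}=\theta_0\in\Theta$. With~\eqref{eq:reduction}, this proves~\eqref{eq:main}.

For the stated rate, $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$ shows that each of the first two terms in~\eqref{eq:main} is at most $GD\sqrt{(k-1/2)T}$. This proves~\eqref{eq:tuned}.
\end{proof}

The proof explains the shape of the bound. The factor $k-\frac12$ counts the steps from the point where a gradient is evaluated to the midpoint of the step that applies it. The term $(k-1)GD$ in~\cite{wu} pays for the last $k-1$ gradients, which the algorithm never applies. Here those rounds obey the same inequality as all the others.

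For the tailored loss of~\cite{wu}, identity~\eqref{eq:riccati} also controls the discrepancy. The proof is in Appendix~A.

\begin{corollary}\label{cor}
Let Assumptions~\ref{asp:stab} and~\ref{asp:affine} hold, and let $L_t=\hat\psi_t^\top H\hat\psi_t$ with
\[
\hat\psi_t(\theta)\coloneqq\sum_{\tau=t}^{\mathcal{T}}(F^\top)^{\tau-t}Pw_\tau-\hat p_t(\theta).
\]
There are $C>0$ and $\rho\in(0,1)$, independent of $k$ and $T$, such that $\LD(L_t,f_t)\le C\rho^k$ for all $t\in[T]$, and Assumption~\ref{asp:grad} holds with $G=2C$.
\end{corollary}

For $T\ge2$ and $k=\lceil\log_{1/\rho}T\rceil$, the bound~\eqref{eq:tuned} is therefore at most $4CD\sqrt{kT}+CD=O(\sqrt{T\log T})$.

\section{Conclusion}

The regret bound for \IMPC follows from two elementary facts. The control cost decouples in the variables $u_t+Kx_t$, and a delayed gradient telescopes at the midpoint of the step that applies it. Together they prove the theorem of~\cite{wu} for every horizon and every non-increasing learning rate, without the additive delay term. The first fact relies on linear dynamics and unconstrained inputs, so nonlinear or constrained systems would need a different argument.

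\section*{Appendix A: Proof of Corollary~\ref{cor}}

We follow the tail estimate of~\cite{wu}, with one repair. The argument there sums a geometric series in $\|F\|$, which can exceed one (take $B=0$ and $A$ nilpotent of large norm). We use the $P$-norm instead.

Choose $\rho\in(0,1)$ with $Q\succeq(1-\rho^2)P$. Setting $u=-Kx$ in~\eqref{eq:riccati} gives
\[
\|Fx\|_P^2\le\|x\|_P^2-\|x\|_Q^2\le\rho^2\|x\|_P^2.
\]
Hence $\|PF^jx\|\le\|P\|^{1/2}\|F^jx\|_P\le\|P\|\rho^j\|x\|$, so $\|(F^\top)^jP\|\le\|P\|\rho^j$ for all $j\ge0$.

Put $\beta\coloneqq\|P\|/(1-\rho)$. The maps $\psi_t$ and $\hat\psi_t$ have the same Jacobian $M_t$. They differ by $\sum_{\tau=t+k}^{T-1}(F^\top)^{\tau-t}Pw_\tau$, an empty sum being zero. Summing geometric series gives, on $\Theta$,
\[
\|M_t\|\le L\beta,\quad\|\psi_t-\hat\psi_t\|\le W\beta\rho^k,\quad\|\hat\psi_t\|\le2W\beta.
\]
Since $\nabla f_t=2M_t^\top H\psi_t$ and $\nabla L_t=2M_t^\top H\hat\psi_t$, both claims hold for any positive $C\ge2LW\beta^2\|H\|$.\hfill$\square$

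\section*{Appendix B: The Condition $\theta_t\in\Theta$}

\textbf{Projection enforces it.}
Suppose $\Theta$ is closed and convex, $\theta_0\in\Theta$, and each step~\eqref{eq:update} is followed by Euclidean projection onto $\Theta$. Projection neither lengthens a step nor increases the distance to $\theta^\star$. With the same formula for $m_t$, the equality in~\eqref{eq:midpoint} becomes ``$\le$'' and the rest of the proof is unchanged. Theorem~\ref{thm:main} therefore holds for the projected update.

\textbf{It cannot be omitted.}
Take the scalar system $A=0$, $B=Q=R=1$, $w_t=0$, with $k=1$, $T=3$, $W=6$, $g_\theta=\theta$ and $\Theta=[0,1]$. Then $P=1$, $D=1$ and $f_t(\theta)=\theta^2/2$. Let $L_0=0$ and $L_1(\theta)=L_2(\theta)=-\theta$, so that $G=1$ and the three discrepancies are $1$, $2$ and $2$.

From $\theta_0=0$ with $\eta_t=6$, the update~\eqref{eq:update} gives $\theta_1=0$ and $\theta_2=6\notin\Theta$. By~\eqref{eq:reduction} the regret is $18$, whereas the right-hand side of~\eqref{eq:main} is $\frac1{12}+9+5<18$. Since $k=1$, the bound of~\cite{wu} has the same value, so it needs the condition as well.

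\end{document}
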